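# Approximating Large Matrices Without Knowing the Sampling Probabilities

Claude

*Autonomous unpublished manuscript*

## 1 Summary

Suppose we are shown some random rows and columns of an unknown $m\times n$ matrix $A$. Each was picked with probability at least a constant times its share of $\|A\|_F^2$. Drineas and Kannan [8] showed that a constant number of them suffice to build an $A'=CUR$ with

$$|A-A'|_2^2\le\epsilon\|A\|_F^2 .$$

They cautioned that their construction must be told the probability of each sampled row and column. We ask how large the sample must be when these probabilities are **not known**. Let $N=\min(m,n)$ and let $\epsilon$ be a small constant. We prove the following.

(i) $O(\sqrt{N/\log N})$ rows and columns suffice, for every matrix $A$.

(ii) $\Omega(\sqrt{N/\log N})$ rows and columns are necessary, whatever the form of the output and the time spent computing it. This holds for matrices of rank 3, and even if 99% of the draws come from the exact length-squared distribution.

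(iii) The output in (i) is still a product $CUR$, in which $C$ and $R$ hold a constant number of the sampled columns and rows.

(iv) The two bounds also agree in their dependence on $\epsilon$ and on the constants in the sampling assumption, up to the square root of a logarithm of these parameters.

(v) Our main algorithm takes polynomial time for each fixed $\epsilon$. With a sample larger by a factor of $\log N$, solving a few least squares problems is enough.

As an application, suppose the vertices of an $n$-vertex graph are sampled with unknown probabilities that are at least proportional to their degrees, and each is shown with its neighbors. Then estimating the maximum cut to within $\epsilon n^2$ takes $\Theta(\sqrt{n/\log n})$ samples.

## 2 Introduction

The CUR theorem of [8] can be used in two ways. If $A$ is on disk, it is a compression method: one pass computes the length-squared probabilities of Frieze, Kannan and Vempala [12], and a second pass collects the sample. If $A$ is unavailable, it is a method of inference from whichever rows and columns we happen to see. In a recommendation system, for instance, active customers and popular products may well be the likeliest to have complete records, but nobody tells us how likely. The theorem of [8] assumes only lower bounds on the probabilities, which suits this second use. Its algorithm, however, needs their values.

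Later CUR algorithms with worst case guarantees either use the probabilities [9, 10] or consult the whole matrix [4]. Rules that use no weights have been analyzed for incoherent matrices under uniform sampling [6], and for low-rank matrices with a sample size depending on the conditioning [16]. Bar-Yossef [2] proved lower bounds on the number of entries a reconstruction algorithm must read. In matrix completion, unknown distributions on the *entries* have been handled by assuming incoherence [5] or by completing only part of the matrix [17]. For our question we know of no earlier lower bound that grows with $N$, and no earlier sublinear upper bound.

The closest work concerns sums. Eden et al. [11] estimate a sum of $N$ bits when the sampling probabilities are known only up to a constant factor. Their sample complexity is $N^{1-1/k}$, where $k\to\infty$ as the error tends to zero. For matrices the exponent stays at $1/2$ for all small $\epsilon$, because rows and columns can be checked against each other. A square root also arises from the birthday paradox in sum estimation by proportional sampling [3]. Our threshold lies below the birthday bound and has a different cause, which we now describe.

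Let $B$ be an $N\times N$ block of $A$. Either $B$ is all ones, or it is a *cross*, with ones only in a small set $I$ of rows and a small set $J$ of columns:

$$\begin{pmatrix}1&1&1&1\\1&1&1&1\\1&1&1&1\\1&1&1&1\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}1&1&1&1\\1&0&0&0\\1&0&0&0\\1&0&0&0\end{pmatrix}.$$

If $I$ and $J$ are oversampled, the rows and columns we see are all ones in both cases. With $s$ samples, the cross can give itself away in two ways. If $|I|$ is much less than $s\log s$, the pattern of repeated rows reveals it. If $|I|$ is much more than $N/s$, the columns outside $J$ are heavy enough for one of them to be sampled. Both dangers can be avoided exactly when $s^2\log s$ is small compared with $N$. Our upper bound shows that no matrix is harder than this example.

The upper bound makes no attempt to estimate the probabilities. It uses the columns to *propose* approximations and the rows to *test* them. A nearly correct proposal has small error under every moderate reweighting of the rows, so the test only has to suppress rows that are grossly oversampled. The test cannot notice large entries that a proposal puts on short rows of $A$. We remove such proposals by comparing the survivors with one another.

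We borrow several tools. Polynomial estimators and moment matching come from work on estimating unseen elements of a distribution [21, 22, 18]. In particular, Lemma 3.5 is a variant of the construction of Wu and Yang [22], and Laguerre polynomials appear in [18]. Lemma 3.2 is a standard consequence of ridge leverage sampling [7]. The final comparison is modeled on the selection rule of Goldenshluger and Lepski [13].

## 3 The CUR approximation without probabilities

Let $A$ be a nonzero real $m\times n$ matrix with rows $A_{(i)}$ and columns $A^{(j)}$. We write $|\cdot|$ for Euclidean length and $|\cdot|_2$ for the spectral norm, and we put

$$\pi_i=|A_{(i)}|^2,\qquad F=\|A\|_F^2,\qquad x_+=\max(x,0).$$

The parameters $\alpha,\beta,\epsilon$ lie in $(0,1]$. In each statement, $K$ is a sufficiently large absolute constant.

We draw $r$ rows from a distribution $p$ and $c$ columns from a distribution $q$, all independently and with replacement. We call $(A,p,q)$ *admissible* if it meets the hypotheses of [8], namely

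$$p_i\ge\alpha\pi_i/F\quad\text{and}\quad q_j\ge\beta|A^{(j)}|^2/F\qquad\text{for all } i,j. \tag{3.1}$$

A *rule* is a possibly randomized procedure that receives $m,n,\alpha,\beta,\epsilon$, the sampled indices, and the sampled rows and columns. It does not receive $p$, $q$ or $F$. Let $s^*$ be the least $s$ for which some rule, given $r=c=s$ samples, achieves $|A-A'|_2^2\le\epsilon F$ with probability at least $2/3$ on every admissible input.

**Corollary 3.1.** *Fix $\alpha,\beta<1$ and $\epsilon\le(1-\max(\alpha,\beta))/K$. If $N=\min(m,n)$ is large enough in terms of $\alpha,\beta,\epsilon$, then*

$$\frac{1}{K\epsilon\sqrt{\alpha\beta}}\sqrt{\frac N{\ln N}}\ \le\ s^*\ \le\ \frac{K\sqrt{\ln(2/\alpha\beta\epsilon)}}{\epsilon\sqrt{\alpha\beta}}\sqrt{\frac N{\ln N}} .$$

The corollary will follow from Theorems 3.1 and 3.2, which allow $r\ne c$.

Our algorithm weights each sampled row by a function of its length and of the number of times it was drawn. The next lemma supplies these functions; its proof is in the Appendix.

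**Lemma 3.1.** *For every integer $d\ge1$ there are a function $\phi$ on $[0,\infty)$ and explicit functions $f_t$ ($0<t\le1$) on the nonnegative integers such that:*

*(a) $f_t(0)=0$ and $|f_t(l+1)-f_t(l)|\le2\cdot4^{d-1}$ for all $l$;*

*(b) $\mathbf E f_t(Y)=\phi(tx)/t$ when $Y$ is Poisson with mean $x$;*

*(c) $0\le\phi(x)\le\min(x,2/d)$ for all $x$, and $\phi(x)\ge x/3$ for $x\le1/d$.*

*For $d=1$ we have $f_t(l)=l(1-t)^{l-1}$.*

Set

$$k=\Big\lceil\frac{22}{\alpha\epsilon}\ln\frac{1600}{\alpha\epsilon}\Big\rceil,\quad r_0=\frac r4,\quad d=\Big\lceil\frac{\log_2r}8\Big\rceil,\quad M=\frac{2m}{\epsilon dr_0},\quad\zeta=\sqrt{\frac{\alpha\epsilon}{4M}} .$$

For $e,x,y\in\mathbf R^m$ define

$$\ell_i(e)=\min(1,e_i^2/\pi_i),\qquad\Delta(x,y)=\Big(\sum_i(|x_i|-|y_i|)_+^2\Big)^{1/2},$$

with $\ell_i=0$ if $\pi_i=0$. The function $\Delta$ is not symmetric, but it obeys the triangle inequality and $\Delta(x,y)\le|x-y|$.

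**The algorithm**

**Input:** $r$ sampled rows and $c$ sampled columns, with their indices.

**Output:** $k$ of the columns ($C$), $k$ of the rows ($R$), and a $k\times k$ matrix $U$. If some step cannot be carried out, $U=0$.

1. Let $R$ consist of the first $k$ sampled rows. Let $V$ be their span and $P$ the orthogonal projection onto $V$. Let $\mathcal N$ be a $\frac12$-net of the unit sphere of $V$.

2. Let $\pi^\circ$ be the largest squared length of a row of $R$. The *guesses* for $F$ are the numbers $G=2^a\pi^\circ$ for $a=0,1,\dots,\lceil\log_22m\rceil$.

3. For each choice $C$ of $k$ sampled columns, the matrices $CUR$ form a space of dimension at most $k^2$. For each guess $G$, take a $\zeta\sqrt G$-net of the ball of radius $2\sqrt G$ in this space, using the spectral norm. Each point $X$ of the net gives a *candidate* $(X,G)$.

4. Draw a Poisson number $r'$ with mean $r_0$. Let $Y_i$ count the occurrences of $i$ among the next $r'$ sampled rows. For $\tau>0$ put
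$$w_i(\tau)=f_{\tau/\pi_i}(Y_i)/r_0\ \text{ if }\pi_i\ge\tau,\qquad w_i(\tau)=0\ \text{ otherwise.}$$

5. A candidate $(X,G)$ *passes* if
$$\sum_iw_i(\epsilon G/m)\,\ell_i(Xv-Av)\le6\alpha\epsilon\qquad\text{for all }v\in\mathcal N .$$
Note: only sampled rows have nonzero weight, so this sum can be computed.

6. Put $\rho(G)=\sqrt{2\epsilon G}$. Output the passing candidate $(X,G)$ with the smallest *score*
$$2\rho(G)+\max_{(X',G')\text{ passing},\ v\in\mathcal N}\big(\Delta(Xv,X'v)-\rho(G')\big).$$

Grids give nets of size $k^{O(k)}$ in step 1 and $(k/\zeta)^{O(k^2)}$ in step 3. For fixed $\alpha$ and $\epsilon$, the number of arithmetic operations is therefore polynomial in the size of the input.

**Theorem 3.1.** *Let $(A,p,q)$ be admissible. Let $\Lambda=\infty$, or let $\Lambda\ge1$ be any number with $\sum_i(p_i-\Lambda\pi_i/F)_+\le\alpha\epsilon$. Suppose that $r\ge K(\alpha\epsilon)^{-9}\ln^2(mc)$, that $r\ln r\le m$, and that*

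$$c\ \ge\ K\,\frac{\ln(2/\alpha\epsilon)}{\alpha\beta\epsilon}\,\min\Big(\Lambda,\ \frac m{\epsilon\,r\ln r}\Big). \tag{3.2}$$

*Then with probability at least $0.9$,*

$$|A-CUR|_2\le51\sqrt\epsilon\,\|A\|_F .$$

**Remarks:** For the upper bound of Corollary 3.1, transpose if necessary so that $m=N$. Then take $\Lambda=\infty$ and $r=c$, and replace $\epsilon$ by $\epsilon/51^2$.

The algorithm does not know $\Lambda$, and it automatically needs fewer samples when the oversampling is mild. In particular, $\Lambda=1$ is allowed when $1-\alpha\le\alpha\epsilon$, and then $O(\log^2m)$ rows and $O(1)$ columns suffice. So for square matrices the restriction on $\epsilon$ in Corollary 3.1 is necessary, up to the constant.

A Frobenius norm bound follows as in [1]. Let $X=CUR$ and $u=\sqrt l\,|A-X|_2$, and let a subscript $l$ denote the best rank $l$ approximation. Then $X_l$ has the form $CU'R$, and $x=\|X_l\|_F$ is at least $\|A_l\|_F-u$. Hence

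$$\|A-X_l\|_F^2\le F-x^2+2ux\le\|A-A_l\|_F^2+4u\|A\|_F+u^2 .$$

**Proof:** We first explain the role of the weights. When $G$ is close to $F$, the mean of $w_i$ never exceeds $M\pi_i/F$. It is also at least $p_i/3$, except on rows whose total squared length is $O(\epsilon F)$. The first fact lets a good candidate pass, provided $c$ is large compared with $M$. The second forces every passing candidate to be accurate, once its error on each row is truncated at the length of that row. Step 6 removes the truncation.

We need two lemmas. The first is proved in the Appendix.

**Lemma 3.2.** *Let $B$ be a matrix, let $0<\lambda\le\|B\|_F^2$, and put $h=\|B\|_F^2/\lambda$. Draw $c$ columns independently from a distribution $q$ satisfying $cq_j\ge22\ln(800h)|B^{(j)}|^2/\lambda$ for all $j$. With probability at least $0.98$, some $11h\ln(800h)$ or fewer of the drawn columns span a space whose orthogonal projection $\Pi$ satisfies $|B-\Pi B|_2^2\le\lambda$.*

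For the analysis, extend the row sample to an infinite sequence, so that $Y_i$ is Poisson with mean $r_0p_i$. We will work on an event where $r'\le r/2$. Since $k\le r/2$, only actual samples are then used. Put $\mu_i(\tau)=\mathbf E\,w_i(\tau)$.

**Lemma 3.3.** *Suppose $dr_0\le m$. For every $\tau>0$ and every $\ell\in[0,1]^m$,*

$$0\le\mu_i(\tau)\le\min\Big(p_i,\ \frac{2\pi_i}{dr_0\tau}\Big), \tag{3.3}$$

$$\sum_i\pi_i\ell_i\le2m\tau+\frac{3F}\alpha\sum_i\mu_i(\tau)\ell_i . \tag{3.4}$$

**Proof:** If $\pi_i\ge\tau$, Lemma 3.1(b) gives $\mu_i(\tau)=\frac{\pi_i}{r_0\tau}\,\phi\big(\frac{r_0\tau p_i}{\pi_i}\big)$, so (3.3) follows from Lemma 3.1(c).

For (3.4), the rows with $\pi_i<\tau$ contribute at most $m\tau$ to the left side. The rows with $\pi_i<dr_0\tau p_i$ contribute at most $dr_0\tau\le m\tau$. On every other row the argument of $\phi$ is at most $1/d$, so $\mu_i(\tau)\ge p_i/3\ge\alpha\pi_i/3F$. $\diamond$

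In the theorem, $r\ln r\le m$ implies $dr_0\le m$, and $1\le M\le45m/(\epsilon r\ln r)$. Write $\sigma=\sqrt{\epsilon F}$.

*The first $k$ rows.* Apply Lemma 3.2 to $A^T$ with $\lambda=\epsilon F$. With probability at least $0.98$,

$$|A-AP|_2\le\sigma. \tag{3.5}$$

The rows with $\pi_i\ge F/2m$ carry at least half of $F$, so each draw hits one of them with probability at least $\alpha/2$. Thus $\pi^\circ\ge F/2m$ with probability at least $0.99$. In that case some guess $G^*$ lies in $[F,2F]$.

*The test sums.* Condition on $R$ and on the sampled columns. This fixes $\mathcal N$ and the candidates. The number $T$ of sums in step 5 satisfies $\ln T=O(k^2\ln(2mc/\alpha\epsilon))$.

We apply Lemma 3.4 of section 3.1, noting that $4^{d-1}\le r^{1/4}$. With probability at least $0.98$, we have $r'\le r/2$ and each sum is within $28r^{-1/4}\sqrt{\ln(200T)}$ of its mean. By the assumption on $r$, all these sums then satisfy

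$$\Big|\sum_i(w_i-\mu_i)\ell_i\Big|\le\alpha\epsilon. \tag{3.6}$$

*A good candidate passes.* Put $M'=\min(\Lambda,M)$ and $\nu_i=\min(p_i,M'\pi_i/F)$. By (3.3), $\mu_i(\epsilon G^*/m)\le\min(p_i,M\pi_i/F)$. The definition of $\Lambda$ now gives

$$\sum_i\big(\mu_i(\epsilon G^*/m)-\nu_i\big)_+\le\alpha\epsilon. \tag{3.7}$$

Let $D$ be the positive diagonal matrix with $D_{ii}^2=1/F+\nu_i/(\alpha\pi_i)$, where the second term is omitted if $\pi_i=0$. Let $B=DA$; this matrix does not depend on the sample. We have

$$\frac1F\le D_{ii}^2\le\frac{2M'}{\alpha F},\qquad1\le\|B\|_F^2\le\frac2\alpha,\qquad|B^{(j)}|^2\le\frac{2M'}{\alpha\beta}\,q_j .$$

By (3.2), Lemma 3.2 applies to $B$ with $\lambda=\epsilon$. So with probability at least $0.98$ there are $k$ sampled columns $C$ and a matrix $Z$ with $|D(A-CZ)|_2\le\sqrt\epsilon$. All the events so far hold together with probability at least $0.93$, and we assume them from now on.

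The matrix $CZP$ has the form $CUR$, and its norm is at most $\sqrt F+\sigma\le2\sqrt{G^*}$. Let $X^*$ be a nearest point of the net for $C$ and $G^*$. Then

$$|D(X^*-CZP)|_2\le\sqrt{2M/\alpha F}\cdot\zeta\sqrt{2F}=\sqrt\epsilon .$$

For a unit vector $v\in V$, the error $e=X^*v-Av$ therefore has $|De|^2\le4\epsilon$. It follows that

$$|X^*v-Av|\le2\sigma\qquad\text{and}\qquad\sum_i\nu_i\ell_i(e)\le4\alpha\epsilon. \tag{3.8}$$

By (3.6), (3.7) and (3.8), the candidate $(X^*,G^*)$ passes.

*Passing candidates have small truncated error.* Let $(X,G)$ pass, let $v\in\mathcal N$, and put $e=Xv-Av$ and $\bar e_i=\min(|e_i|,\sqrt{\pi_i})$. By (3.6), $\sum_i\mu_i\ell_i(e)\le7\alpha\epsilon$. Then (3.4) gives $|\bar e|^2\le2\epsilon G+21\epsilon F$, so $|\bar e|\le\rho(G)+5\sigma$.

Since $|(Av)_i|\le\sqrt{\pi_i}$, we have

$$\big(|(Av)_i|-|(Xv)_i|\big)_+\le\bar e_i,\qquad|e_i|\le2\bar e_i+\big(|(Xv)_i|-|(Av)_i|\big)_+ .$$

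(The second inequality is trivial if $|e_i|\le\sqrt{\pi_i}$. Otherwise it follows from $|e_i|\le|(Xv)_i|+|(Av)_i|$.) Taking lengths,

$$\Delta(Av,Xv)\le\rho(G)+5\sigma, \tag{3.9}$$

$$|Xv-Av|\le2\rho(G)+10\sigma+\Delta(Xv,Av). \tag{3.10}$$

*The selection.* For any passing $(X',G')$ and any $v\in\mathcal N$, (3.8) and (3.9) give

$$\Delta(X^*v,X'v)\le|X^*v-Av|+\Delta(Av,X'v)\le\rho(G')+7\sigma .$$

As $\rho(G^*)\le2\sigma$, the score of $(X^*,G^*)$ is at most $11\sigma$. The winner $(X,G)$ has no larger a score. Taking $(X',G')=(X^*,G^*)$ in the winner's score, we get $2\rho(G)+\Delta(Xv,X^*v)\le13\sigma$ for all $v\in\mathcal N$. Now (3.10) and (3.8) give

$$|Xv-Av|\le2\rho(G)+10\sigma+\Delta(Xv,X^*v)+2\sigma\le25\sigma .$$

Since $\mathcal N$ is a $\frac12$-net and $X=XP$, we have $|X-AP|_2\le50\sigma$. Together with (3.5), this proves the theorem. $\diamond$

### 3.1 Sampling

The weights $w_i$ can be negative, and they can be much larger in magnitude than $1/r$. The following lemma shows that the test sums are nevertheless concentrated.

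**Lemma 3.4.** *Let $r_0\ge100$ and $b=2\cdot4^{d-1}$. Fix $T$ pairs $(\tau,\ell)$ with $\tau>0$ and $\ell\in[0,1]^m$. With probability at least $0.98$, we have $r'\le2r_0$ and, for every pair,*

$$\Big|\sum_i(w_i(\tau)-\mu_i(\tau))\ell_i\Big|\le7b\sqrt{\ln(200T)/r_0}.$$

**Proof:** Let $S=\sum_iw_i(\tau)\ell_i$. By Lemma 3.1(a), adding one draw changes $S$ by at most $b/r_0$. So $g(l)=\mathbf E(S\mid r'=l)$ is $(b/r_0)$-Lipschitz, and

$$|g(r')-\mathbf ES|\le\frac b{r_0}\big(|r'-r_0|+\sqrt{r_0}\big).$$

By Chebyshev's inequality, $|r'-r_0|\le10\sqrt{r_0}\le r_0$ with probability at least $0.99$. Condition on such a value of $r'$.

Replacing one draw changes $S$ by at most $2b/r_0$. The bounded differences inequality gives $\mathbf{Pr}(|S-g(r')|>u)\le2\exp(-u^2r_0/4b^2)$. Take $u=2b\sqrt{\ln(200T)/r_0}$ and apply a union bound over the $T$ pairs. Finally, $11+2\sqrt{\ln(200T)}\le7\sqrt{\ln(200T)}$. $\diamond$

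### 3.2 Lower Bound

**Theorem 3.2.** *Suppose that $\epsilon\le(1-\max(\alpha,\beta))/K$, that $\alpha\epsilon r\ge1$ and $\beta\epsilon c\ge1$, and that*

$$K\alpha\beta\epsilon^2rc\le\min\Big(\frac m{\ln r},\ \frac n{\ln c}\Big).$$

*Then for every rule there is an admissible input, with $A$ of rank at most 3, on which $|A-A'|_2^2\le\epsilon F$ holds with probability less than $2/3$.*

Taking $r=c$ gives the lower bound of Corollary 3.1, since a rule can always discard samples.

To hide the cross, we need a distribution on few rows whose repetitions look like those of a distribution on all rows. The next lemma provides it; the proof is in the Appendix.

**Lemma 3.5.** *Let $d\ge2$ be an integer and let $0<x\le1/(80d)$. There are random variables $\xi_0,\xi_1$ such that:*

- *$\xi_1\ge x$ always, and $\xi_0$ is either $0$ or at least $x$;*
- *$\mathbf{Pr}(\xi_0\ne0)\le80dx$ and $\mathbf E\xi_0=\mathbf E\xi_1\le4x$;*
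- *Poisson variables with the random means $\xi_0$ and $\xi_1$ are within total variation distance $2^{1-d}x$.*

Call an $m'\times n'$ matrix a *cross* if it is 1 on the union of at most $m'/2$ rows and at most $n'/2$ columns, and 0 elsewhere.

**Lemma 3.6.** *Fix a nonzero matrix $A_0$ and put $\eta=m'n'/\|A_0\|_F^2$. Suppose that $\eta\le(1-\max(\alpha,\beta))/1000$, that $\alpha\eta r\ge1$ and $\beta\eta c\ge1$, and that*

$$K\alpha\beta\eta^2rc\le\min(m'/\ln r,\ n'/\ln c).$$

*Consider the admissible inputs with $A=\mathrm{diag}(A_0,B)$, where the $m'\times n'$ block $B$ is either all ones or a cross. No rule can tell the two cases apart with probability at least $2/3$ on all of these inputs, even if it knows $A_0$.*

**Proof:** Put

$$S_1=20\alpha\eta r,\quad x_1=S_1/m',\quad d_1=\lceil2\log_2r\rceil,$$
$$S_2=20\beta\eta c,\quad x_2=S_2/n',\quad d_2=\lceil2\log_2c\rceil .$$

The hypotheses give $r,c\ge1000$, $20\le S_1\le r$, $20\le S_2\le c$, and

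$$80d_1x_1\le0.01/S_2,\qquad80d_2x_2\le0.01/S_1. \tag{3.11}$$

*The random input.* Pick a uniformly random bit $\chi$. Give each row of $B$ an independent *rate* distributed as $\xi_\chi$, using Lemma 3.5 with parameters $(d_1,x_1)$. Do the same for the columns with $(d_2,x_2)$. Let $I$ and $J$ be the sets of rows and columns with nonzero rate. Set $B_{ij}=1$ if $i\in I$ or $j\in J$, and $B_{ij}=0$ otherwise.

Next, raise the rate of each row of $B$ outside $I$ to $x_1|J|/n'$, and that of each column outside $J$ to $x_2|I|/m'$. Give the rows of $A_0$ rates proportional to their squared lengths, with total $10r$. Treat the columns of $A_0$ likewise, with total $10c$. Let $p$ and $q$ be the normalized rates.

If $\chi=1$, then $B$ is all ones. If $\chi=0$, then (3.11) gives

$$\mathbf E|I|/m'\le0.01/S_2,\qquad\mathbf E|J|/n'\le0.01/S_1, \tag{3.12}$$

so $B$ is a cross except with probability at most $0.002$.

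*Admissibility.* The total rate of the rows of $B$ has mean at most $5S_1$. With probability at least $0.99$, it is at most $500S_1\le10(1-\alpha)r$. The total rate of all rows is then at most $10r(2-\alpha)\le\min(20r,10r/\alpha)$.

A row of $A_0$ has rate at least $10r\pi_i/F$. A row of $B$ has rate at least $x_1\pi_i/n'\ge20\alpha r\pi_i/F$. In both cases $p_i\ge\alpha\pi_i/F$. The same argument applies to the columns.

*The two cases look alike.* Given the input, draw each row and column an independent Poisson number of times, with mean equal to its rate. When $\chi=0$, (3.12) shows that the expected number of draws of rows of $B$ outside $I$ is at most $0.01$. The same holds for the columns outside $J$. So deleting these draws changes the law of the sample by at most $0.02$ in total variation.

After the deletion, every drawn row or column of $B$ is all ones, and the sample is a fixed function of the counts. Given $\chi$, the counts are independent, and the law of those in $A_0$ does not depend on $\chi$. By Lemma 3.5, the laws of the counts for $\chi=0$ and $\chi=1$ are within total variation distance

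$$2^{1-d_1}S_1+2^{1-d_2}S_2\le2/r+2/c<0.01 .$$

Hence no procedure can guess $\chi$ from the Poisson sample with probability above $0.515$.

On the other hand, except with probability at most $0.002$, the Poisson sample contains at least $r$ rows and $c$ columns. Order them at random and keep the first $r$ rows and the first $c$ columns. These are independent samples from $p$ and $q$. A rule that told the two cases apart would thus guess $\chi$ with probability at least $0.97\cdot\frac23>0.515$, a contradiction. $\diamond$

**Proof of Theorem 3.2:** Take $m'=m-1$ and $n'=n-1$, and let $A_0$ be the $1\times1$ matrix for which $\eta=20\epsilon$. A cross has rank at most 2, so $A$ has rank at most 3. We have

$$\epsilon F\le(1+\eta)m'n'/20<m'n'/16 .$$

The all-ones matrix differs from any cross by at least $\sqrt{m'n'}/2$ in spectral norm. An approximation with error at most $\sqrt{\epsilon F}$ therefore tells the two cases apart, contradicting Lemma 3.6. $\diamond$

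**Remarks:** Theorems 3.1 and 3.2 also determine the trade-off between rows and columns. Fix the parameters as in Corollary 3.1, let $N$ be large, and let $r,c\ge\ln^3(mn)$. Up to constant factors, reconstruction is possible exactly when $rc\ln r\ge m$ or $rc\ln c\ge n$.

The lower bound needs *both* distributions to be unknown. Let $\Pi$ project onto the span of the sampled columns. By Lemma 3.2, $\Pi A$ is close to $A$ for a constant $c$. If the row probabilities are known, the argument of [8] estimates $\Pi A$ with mean squared Frobenius error at most $cF/\alpha r$, so a constant $r$ suffices too.

### 3.3 An alternative approach

The enumeration in step 3 can be avoided at the price of a somewhat larger sample. Take $d=1$, so that $0\le w_i\le Y_i/r_0$. Compute $R$, $P$, the guesses and the weights as before, and let $C$ contain all $c$ sampled columns. Over all guesses $G$ and all matrices $X=CUR$, solve

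$$\text{minimize }\ \|X\|_F^2+\epsilon G\quad\text{subject to}\quad\sum_iw_i(\epsilon^3G/m)\,\frac{|(X-AP)_{(i)}|^2}{\pi_i}\le\alpha\epsilon^2. \tag{3.13}$$

The sum is over the rows of nonzero weight. For each of the $O(\log m)$ guesses, this is a least squares problem with one quadratic constraint. It is solved by a singular value decomposition and a search for one Lagrange multiplier [15].

**Theorem 3.3.** *Let the input be admissible, and suppose that*

$$rc\ge\frac{800\,km}{\alpha\beta\epsilon^5},\qquad\frac{Kck\ln(2m/\alpha\epsilon)}{\alpha^2\epsilon^4}\le r\le m .$$

*With probability at least $0.9$, problem (3.13) is feasible and its solution satisfies $|A-X|_2^2\le44\epsilon F$.*

For large $m$, the hypotheses can be met with $r,c\le\mathrm{poly}(1/\alpha\beta\epsilon)\sqrt{m\log m}$.

**Proof:** As before, with probability at least $0.97$ we have (3.5) and $\pi^\circ\ge F/2m$, so some guess $G^*$ lies in $[F,2F]$. Fix such an $R$ and put $Z=AP$.

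Let $j_1,\dots,j_c$ be the sampled column indices, and consider the estimator of [8],

$$X^\circ=\frac1c\sum_tA^{(j_t)}P_{(j_t)}/q_{j_t}.$$

We cannot compute it, but it has the form $CUR$. Its mean is $Z$, and

$$\mathbf E\|X^\circ-Z\|_F^2\le\frac1c\sum_{j:\,q_j>0}\frac{|A^{(j)}|^2|P_{(j)}|^2}{q_j}\le\frac{kF}{\beta c}\le\frac{\epsilon^2F}{100}.$$

The weights are independent of $X^\circ$. By (3.3), the constraint sum at $(X^\circ,G^*)$ has mean at most $8km/(\beta\epsilon^3rc)\le\alpha\epsilon^2/100$. So with probability at least $0.98$, this pair is feasible and $\|X^\circ-Z\|_F\le\epsilon\sqrt F$. The optimum $(X,G)$ then satisfies

$$\|X\|_F^2+\epsilon G\le\|Z\|_F^2+5\epsilon F\le6F. \tag{3.14}$$

For a matrix $W$, put $\ell_i(W)=\min(1,|(W-Z)_{(i)}|^2/\pi_i)$. Rows with nonzero $w_i$ or $\mu_i$ have $\pi_i\ge\tau_0=\epsilon^3F/2m^2$. On these rows, $\ell_i$ is $(2/\sqrt{\tau_0})$-Lipschitz in the Frobenius norm.

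Take a net of mesh $\alpha\epsilon^2\sqrt{\tau_0}/12$ for the matrices $CUR$ of Frobenius norm at most $\sqrt{6F}$. It has $(2m/\alpha\epsilon)^{O(ck)}$ points. By Lemma 3.4, with probability at least $0.98$, we have $r'\le2r_0$ and $|\sum_i(w_i-\mu_i)\ell_i|\le\alpha\epsilon^2/2$ for every net point and every guess. Since $\sum_iw_i\le2$ and $\sum_i\mu_i\le1$, the deviation is at most $\alpha\epsilon^2$ on the whole ball. In particular, $\sum_i\mu_i\ell_i(X)\le2\alpha\epsilon^2$.

Put $E=X-Z$. By (3.4) and (3.14),

$$\sum_i\min(|E_{(i)}|^2,\pi_i)\le2\epsilon^3G+6\epsilon^2F\le18\epsilon^2F .$$

Use the inequality $uv\le\min(u,v)(u+v)$, then Cauchy–Schwarz, then $\|E\|_F\le(1+\sqrt6)\sqrt F$. This gives

$$|\langle Z,E\rangle|\le\sum_i\sqrt{\pi_i}\,|E_{(i)}|\le\sqrt{18}\,\epsilon\sqrt F\,(\sqrt F+\|E\|_F)\le19\epsilon F .$$

Hence $\|E\|_F^2=\|X\|_F^2-\|Z\|_F^2-2\langle Z,E\rangle\le43\epsilon F$. The rows of $A-Z$ are orthogonal to those of $E$, so $|A-X|_2^2\le|A-Z|_2^2+|E|_2^2\le44\epsilon F$. $\diamond$

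## 4 Approximating MAX-CUT from a biased sample

A constant number of uniformly random vertices determine the maximum cut of an $n$-vertex graph to within $\epsilon n^2$ [14]. The two-pass algorithm of [8] instead samples vertices in proportion to their degrees, and undoes this known bias by rejection.

Now suppose the bias is unknown. The graph has a nonempty edge set $E$, and vertices are drawn independently from a distribution that gives vertex $i$ probability at least $\alpha\deg(i)/2|E|$. Each sampled vertex is shown with its list of neighbors.

**Theorem 4.1.** *Fix $0<\alpha<1$ and $0<\epsilon\le(1-\alpha)/K$. The number of samples needed to estimate the maximum cut to within $\epsilon n^2$, with probability $2/3$, is $\Theta(\sqrt{n/\log n})$.*

**Proof:** Let $A$ be the adjacency matrix, so that $\pi_i=\deg(i)$ and $F=2|E|\le n^2$. Use half of the samples as rows and half as columns. By Theorem 3.1, $O(\sqrt{n/\log n})$ samples give an $X$ with $|A-X|_2\le\epsilon n$. Then $|x^T(A-X)(\mathbf 1-x)|\le\epsilon n^2/2$ for every $x\in\{0,1\}^n$. Maximizing $x^TX(\mathbf 1-x)$ gives the estimate, and also a cut within $\epsilon n^2$ of the best.

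For the lower bound, let $h=\lfloor n/4\rfloor$. Apply Lemma 3.6 with $\beta=\alpha$, with $A_0$ the $h\times h$ all-ones matrix, and with $m'=n'=\lfloor h\sqrt{(1-\alpha)/1000}\rfloor$. View $\mathrm{diag}(A_0,B)$ as a bipartite graph, padded with isolated vertices.

Choosing a side at random and then sampling from $p$ or $q$ is an allowed vertex distribution. Any $s$ such samples can be simulated from $s$ rows and $s$ columns. The maximum cut equals the number of edges, which differs between the two cases by at least $m'n'/4$. For large $n$ this exceeds $2\epsilon n^2$. $\diamond$

## 5 Conclusions and Future Directions

Under the hypotheses of [8], withholding the sampling probabilities raises the number of rows and columns needed from a constant to $\Theta(\sqrt{N/\log N})$. Every observation is a true row or column of $A$, so the whole cost comes from not knowing which ones are overrepresented.

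Three questions remain open. First, the bounds of Corollary 3.1 differ by a factor of order $\sqrt{\ln(2/\alpha\beta\epsilon)}$, which enters through Lemma 3.2; we do not know which side is tight. Second, the exponent in the running time of our optimal algorithm depends on $\alpha$ and $\epsilon$, while the least squares method loses a factor of $\log N$ in the sample size. One would like a single method with both advantages. Third, one may ask the same question for tensors sampled by fibers, where the sampled fibers rarely intersect and so are harder to check against each other.

## Appendix

**Proof of Lemma 3.1:** The Laguerre polynomial $L(y)=\sum_{a=0}^d\binom da(-y)^a/a!$ satisfies $yL''+(1-y)L'+dL=0$ (see [19]). Put

$$Q(x)=-\frac{L'(x/2)}d=\sum_{a=0}^{d-1}\binom{d-1}a\frac{(-x/2)^a}{(a+1)!},\qquad\phi(x)=xe^{-x}Q(x)^2 .$$

We first prove (c), using Sonin's method [19]. Let $H(y)=dL(y)^2+yL'(y)^2$. The differential equation gives $H'=(2y-1)L'^2\le2H$. Since $H(0)=d$, we get $yL'(y)^2\le de^{2y}$ for $y\ge0$. With $y=x/2$, this says $\phi(x)\le2/d$. In particular, $\phi(x)\le x$ for $x\ge2/d$.

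For $x\le2/d$, the terms of $Q$ alternate in sign and decrease in magnitude. So $\frac12\le1-(d-1)x/4\le Q(x)\le1$, and again $\phi(x)\le x$. For $x\le1/d$ we also get

$$Q(x)^2\ge1-(d-1)x/2\ge e^{-(d-1)x},$$

so $\phi(x)\ge xe^{-dx}\ge x/3$.

Let $f(l)$ be $l!$ times the coefficient of $x^l$ in $xQ(x)^2$. Then $f(0)=0$, and $\mathbf Ef(Y)=\phi(x)$ when $Y$ is Poisson with mean $x$. For $l\ge1$,

$$|f(l)|=2^{1-l}\sum_{a+a'=l-1}\binom{d-1}a\binom{d-1}{a'}\frac{l!}{(a+1)!\,(a'+1)!}\le\binom{2d-2}{l-1}\le4^{d-1},$$

because the ratio of factorials is at most $\binom l{a'}\le2^{l-1}$.

Define $f_t(l)=t^{-1}\mathbf Ef(Z)$, where $Z$ is binomial with parameters $l$ and $t$. Then $f_t(l+1)-f_t(l)=\mathbf E(f(Z+1)-f(Z))$, which gives (a). Thinning a Poisson variable of mean $x$ with probability $t$ gives a Poisson variable of mean $tx$, which gives (b). For $d=1$, $f$ is the indicator of $l=1$, and the stated formula follows. $\diamond$

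**Proof of Lemma 3.2:** We use the following form of the matrix Bernstein inequality [20, Theorem 7.7.1]. Let $X_t$ be independent symmetric matrices with mean zero and largest eigenvalue at most $L$. Let $\sum_t\mathbf EX_t^2\preceq W$ and $v=|W|_2$. Then for $u\ge\sqrt v+L/3$,

$$\mathbf{Pr}\Big(\lambda_{\max}\Big(\sum_tX_t\Big)\ge u\Big)\le\frac{4\,\mathbf{Tr}\,W}v\exp\Big(-\frac{u^2/2}{v+Lu/3}\Big).$$

We may assume $|B|_2^2>\lambda$. Put $\kappa=\lceil10h\ln(800h)\rceil\le11h\ln(800h)$ and $\theta_j=|B^{(j)}|^2/\|B\|_F^2$. By hypothesis, $cq_j\ge2\kappa\theta_j$.

Mark each draw of column $j$ with probability $2\kappa\theta_j/cq_j$. The marked draws are independent samples from $\theta$, and their number is binomial with mean $2\kappa$. So there are at least $\kappa$ of them, except with probability $e^{-\kappa/4}<0.01$. Let $j_1,\dots,j_\kappa$ be the first $\kappa$.

Put $\Sigma=BB^T+\lambda I$, $b_j=\Sigma^{-1/2}B^{(j)}$ and $H=\sum_jb_jb_j^T$. Then $|b_j|^2\le h\theta_j$, $\mathbf{Tr}\,H\le h$ and $\frac12<|H|_2\le1$. Apply the inequality to

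$$X_t=\frac1\kappa\Big(H-\frac{b_{j_t}b_{j_t}^T}{\theta_{j_t}}\Big)$$

with $L=1/\kappa$, $W=(h/\kappa)H$ and $u=\frac12$. We get $\sum_tX_t\preceq\frac12I$, except with probability at most $8he^{-\kappa/10h}\le0.01$.

Let $z$ be a unit vector orthogonal to the columns $B^{(j_t)}$. Evaluating this matrix inequality at $\Sigma^{1/2}z$ gives $|B^Tz|^2\le\frac12(|B^Tz|^2+\lambda)$. Thus $|B^Tz|^2\le\lambda$, as required. $\diamond$

**Proof of Lemma 3.5:** Let $T$ be the Chebyshev polynomial of degree $d-1$, shifted to the interval $[1/(20d),\,d/20]$. Let $y_1<\dots<y_d$ be its extreme points in that interval, and choose the sign of $T$ so that $T(y_a)=(-1)^{a-1}$.

Let $g_1,\dots,g_d$ be the Lagrange basis polynomials for these points. Since $x<y_1$, the sign of $g_a(x)$ is $(-1)^{a-1}$. Therefore

$$\sum_a|g_a(x)|=T(x)\le T(0)=\cosh\Big((d-1)\ln\frac{d+1}{d-1}\Big)\le\cosh2<4 .$$

Put $u_a=g_a(x)\,x/y_a$. Then $\sum_a|u_a|\le80dx\le1$ and $\sum_a|u_a|y_a\le4x$.

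For a polynomial $\psi$ of degree at most $d$, interpolate $(\psi(y)-\psi(0))/y$ at the points $y_a$ and evaluate at $x$. Rearranging gives

$$\psi(x)+\sum_{u_a<0}|u_a|\,\psi(y_a)=\Big(1-\sum_au_a\Big)\psi(0)+\sum_{u_a>0}u_a\,\psi(y_a).$$

Each side integrates $\psi$ against a positive measure. Taking $\psi=1$ shows that the two measures have the same mass, which is at least 1. Normalize them, and let $\xi_1$ have the law on the left and $\xi_0$ the law on the right. The first two claims follow.

The moments of $\xi_0$ and $\xi_1$ agree up to order $d$, and each $j$-th moment lies in $[0,\,4x(d/20)^{j-1}]$. Expand each Poisson probability $e^{-\xi}\xi^l/l!$ in powers of $\xi$ and sum over $l$. The total variation distance is at most

$$\frac12\sum_{j>d}\frac{2^j}{j!}\cdot4x\Big(\frac d{20}\Big)^{j-1}\le4x\sum_{i\ge d}\frac{(d/10)^i}{i!}\le4x\sum_{i\ge d}\Big(\frac e{10}\Big)^i\le2^{1-d}x,$$

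where the last step uses $d\ge2$. $\diamond$
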